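# The Price of Repairing an Opaque Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an audit finds that a ranking depends on protected attributes beyond the task-relevant features, one would like to remove that dependence. If the ranker cannot be queried, how close to conditional independence can the repaired list be while remaining close to the hidden merit order?

We answer this question when $k$ groups are assigned i.i.d. and independently of the features, the ranker orders each group by merit, and merit is an arbitrary unknown function of the features. No repair that guarantees positive Spearman correlation $\rho$ with merit can always make the whole list conditionally independent of the protected attributes. As the list length $n$ grows, the minimax conditional mutual information converges to $(k-1)\Phi(\rho)$, where $\Phi$ is a minimal weighted Fisher information of copulas. When $\rho\to1$ and $n(1-\rho)\to\infty$, it is asymptotic to $3\pi^2(k-1)/(64(1-\rho))$. Sorting suitably randomized within-group percentiles attains both limits.

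The obstruction survives a small, known bias. For two equally likely groups, uniform merits, an additive penalty $\delta\le0.1$ and $\rho\ge0.9$, the optimum on long lists is of order $\delta/(1-\rho)$.

## 1 INTRODUCTION

Ferrara, Abrate, Vitale and Bonchi [7] introduced Condor, which audits one ranking $\mathbf r$ from the task-relevant features $\mathbf X$ and the protected attributes $\mathbf Z$, without querying the ranker. They close by proposing two extensions: interventions that restore conditional independence within a utility budget, and guarantees for intersectional groups.

In this paper, we determine how far these extensions can go when nothing is known about the merit function. The intervention sees $(\mathbf X,\mathbf Z,\mathbf r)$ and publishes a ranking $\mathbf r'$. Its target is

$$H_0:\ \mathbf Z\perp\!\!\!\perp\mathbf r'\mid\mathbf X .$$

This hypothesis concerns the whole list. It is the one simulated by the conditional randomization test [2] that calibrates Condor. We measure its violation by conditional mutual information. Our contributions, for the model of Section 3, are:

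**(1) The exact frontier.** We prove a lower bound for every repair and a construction that matches it asymptotically, including the constant (Theorem 1). For fixed group shares, the limit is proportional to $k-1$ and does not depend on the shares. Each additional intersectional group therefore has the same price.

**(2) Detectability.** An auditor who learns the merit order can detect the remaining dependence in the worst case. For long lists, the auditor's advantage tends to one as the required utility does (Theorem 2).

**(3) Known bias.** For two equally likely groups and uniform merits, we find the order of the frontier when the bias is a known small penalty $\delta$ (Theorem 3). The penalty moves people by about $\delta n/2$ places. Reducing the dependence to one nat requires a root-mean-square displacement of order $\sqrt\delta\,n$.

## 2 RELATED WORK

**Conditional independence repair.** Salimi et al. [15], Pirhadi et al. [14] and the recent work [5] edit a given table or distribution until it satisfies a conditional independence constraint. In our problem the constraint concerns the law of an entire list under an unknown ranker, and the repair observes one draw from that ranker.

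**Fair ranking.** Bias that preserves within-group order is the setting of Kleinberg and Raghavan [13] and of Celis, Mehrotra and Vishnoi [3]. The latter show that proportional quotas recover almost all latent utility for uniform merits. Other methods merge within-group lists at random [9] or handle a continuous protected attribute [8]. Quantile repair [4, 6] targets the distribution of one individual's outcome.

The closest work is by Kearns, Roth and Wu [12], who select candidates using randomized within-group percentiles and prove regret bounds under a fairness constraint on individual selection probabilities. Our algorithm uses the same device. Our contribution is to identify the optimal randomization for $H_0$ and to prove that no other repair does better. We know of no earlier bound for this trade-off.

**Techniques.** We use the Barber–Agakov bound on mutual information [1] and a weighted form of Huber's variational definition of Fisher information [11]. The integrations by parts are of the Cramér–Rao and Stein type.

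## 3 PRELIMINARIES

There are $n\ge2$ individuals with fixed, distinct feature vectors, so all statements are conditional on $\mathbf X$. The groups $Z_1,\dots,Z_n\in[k]$ are i.i.d. with fixed shares $p_1,\dots,p_k>0$, where $k\ge2$. The *merit ranking* $m:[n]\to[n]$ sorts the values $g(\mathbf x_i)$ increasingly, position 1 being the best. The function $g$ is unknown and unrestricted, so $m$ can be any permutation.

**DEFINITION 1 (RANKERS).** *A ranker is **admissible** if it always orders each group as $m$ does. An admissible rule is **erasing** if it uses $m$ only through these within-group orders.*

Sorting $g(\mathbf x_i)+\delta h(Z_i)$ is admissible; this is the noiseless form of the model in [7, Theorem 3]. It is erasing when the penalties separate the groups. A proportional quota is also erasing.

**DEFINITION 2 (REPAIR).** *A **repair** is a randomized map from $(\mathbf X,\mathbf Z,\mathbf r)$ to a ranking $\mathbf r'$. Its **utility** is the expected Spearman correlation*

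$$1-\frac{6}{n(n^2-1)}\,\mathbb E\sum_i\big(r'(i)-m(i)\big)^2 .$$

*Among repairs with utility at least $\rho$ for all $m$ and all admissible rankers, $\mathcal I_n(\rho)$ is the infimum of the worst-case value of $I(\mathbf Z;\mathbf r')$, in nats.*

A *copula* is a probability measure $\mu$ on $[0,1]^2$ with uniform marginals. Its Spearman correlation is $\rho(\mu)=1-6\int(u-v)^2d\mu$.

**DEFINITION 3 (FRONTIER).** *Let $w(u)=u(1-u)$. For smooth $\psi:[0,1]^2\to\mathbb R$, put $H_\psi=\partial_u(w\psi)-\frac12w\psi^2$, and define*

$$J(\mu)=\sup_\psi\int H_\psi\,d\mu,\qquad \Phi(\rho)=\inf\{J(\mu):\rho(\mu)\ge\rho\}.$$

If $\mu$ has a density $c$ that is smooth in $u$ and positive for $0<u<1$, integration by parts gives

$$J(\mu)=\frac12\iint u(1-u)\frac{(\partial_uc)^2}{c}\,du\,dv. \tag{1}$$

Let $b_t$ be the group of the individual in merit position $t$, and let $N=(n_1,\dots,n_k)$ be the group sizes. The lower bounds of Section 4 use the *uniform experiment*: fix any erasing rule, known to the repair, and draw the merit ranking $M$ uniformly, independently of $\mathbf Z$.

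**LEMMA 1 (HIDDEN INTERLEAVING).** *In the uniform experiment, given $N$, the word $\mathbf b$ is uniform and independent of the triple formed by $\mathbf Z$, the within-group orders and $\mathbf r'$.*

PROOF. Given $\mathbf Z$, merit rankings correspond bijectively to pairs consisting of within-group orders and a word with counts $N$. The list $\mathbf r'$ is computed from $\mathbf Z$, the orders and independent randomness. □

## 4 THE REPAIR FRONTIER

**Intuition.** A within-group percentile estimates the merit percentile with an error of order $n^{-1/2}$. This error depends on the individual's group, and by Lemma 1 the repair cannot observe it. Noise of size $\sigma$ reduces the resulting information to about $1/(n\sigma^2)$ per person. The total, $1/\sigma^2$, does not decrease with $n$.

**Formalization.** The construction takes a *channel*: a family $(P_x)_{x\in[0,1]}$ of atomless laws on $\mathbb R$.

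> **Algorithm 1** Percentile repair
>
> **Input:** groups $\mathbf Z$, ranking $\mathbf r$, channel $(P_x)$
>
> 1. **Compute percentiles.** Give the $j$-th member of group $a$ in $\mathbf r$ the percentile $x=j/n_a$.
> 2. **Randomize.** For each individual, independently draw $Y\sim P_x$.
> 3. **Return** the ranking that sorts the values $Y$ increasingly.

The algorithm needs $n$ draws and one sort.

**THEOREM 1 (EXACT FRONTIER).** *In the model of Section 3, as $n\to\infty$:*

*(I) For fixed $\rho\in(0,1)$, $\ \mathcal I_n(\rho)\to(k-1)\Phi(\rho)$.*

*(II) If $\rho_n\to1$ and $n(1-\rho_n)\to\infty$, then*

$$\mathcal I_n(\rho_n)=\Big(\frac{3\pi^2}{64}+o(1)\Big)\frac{k-1}{1-\rho_n}.$$

*(III) If $\limsup n(1-\rho_n)<k-1$, then for large $n$ no repair guarantees utility $\rho_n$.*

*The lower bounds hold against each fixed erasing rule. Algorithm 1, with suitable channels, attains (I) and (II).*

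The proof is in the Appendix. The ban on queries is essential: one query with everybody assigned to the same group would return $m$.

### 4.1 Frontier Characterization

**PROPOSITION 1.** *The function $\Phi$ is finite, convex and continuous on $(0,1)$. Moreover,*

$$\Phi(\rho)\ge\frac23\,\frac{\rho^2}{1-\rho^2},\qquad \Phi\Big(\frac{\ell}{\ell+1}\Big)\le\frac\ell2\quad(\ell=1,2,\dots),\qquad \lim_{\rho\to0}\frac{\Phi(\rho)}{\rho^2}=1 .$$

PROOF. Let $U$ be uniform. Draw $l\sim\mathrm{Bin}(\ell,U)$, and then $V$ uniformly from $[\frac l{\ell+1},\frac{l+1}{\ell+1}]$. This defines a copula with correlation $\ell/(\ell+1)$. The binomial family has Fisher information $\ell/w$, so $J=\ell/2$ by (1). Thus $\Phi$ is finite. It is convex, hence continuous, because $J$ is convex and $\rho(\cdot)$ is affine.

Rescaling $\psi$ in Definition 3 gives, whenever $J(\mu)<\infty$,

$$\Big(\int\partial_u(w\psi)\,d\mu\Big)^2\le2J(\mu)\int w\psi^2d\mu. \tag{2}$$

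Write $\bar u=u-\frac12$, $\bar v=v-\frac12$ and $r=\rho(\mu)=12\int\bar u\bar v\,d\mu$. For $\psi=r\bar u-\bar v$, the left side is $r^2/36$ and $\int w\psi^2d\mu\le(1-r^2)/48$. This proves the lower bound.

For small $\rho$, the density $1+12\rho\bar u\bar v$ has correlation $\rho$ and $J=\rho^2(1+O(\rho))$. Conversely, $\partial_u(w\bar u)=3(w-\frac16)$, so (2) with $\psi=\bar u\bar v^2$ gives $\int w\bar v^2d\mu=\frac1{72}+O(\sqrt J)$. Then (2) with $\psi=\bar v$ gives $r^2\le J(1+O(\sqrt J))$. □

For example, with two groups and $\rho=0.99$, the limit lies between 32 and 50 nats.

### 4.2 Statistical Detectability

Let $\Delta_n$ be the maximum over $m$ of the total variation distance between the law of $(\mathbf Z,\mathbf r')$ and the product of its marginals. It is the best advantage with which an auditor who knows $m$ can tell the true groups from resampled ones.

**THEOREM 2 (DETECTABILITY).** *Fix an erasing rule and $\rho\in(0,1)$. For every $n\ge2$, a repair with utility at least $\rho$ for all $m$ has $\Delta_n>0$. Every sequence of such repairs satisfies*

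$$\liminf_n\Delta_n\ge\max\Big\{\frac{\rho^2}{2\pi},\ 1-3(1-\rho)^{1/3}\Big\}.$$

PROOF. Let $\mathbb P$ be the law of $(M,\mathbf Z,\mathbf r')$ in the uniform experiment. Let $\mathbb Q$ replace $\mathbf Z$ by an independent copy. Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le\Delta_n$.

Let $\epsilon_i$ be the standardized indicator of $Z_i=1$. Take $c_t\propto t-\frac{n+1}2$ with $\sum c_t^2=1$, and form the Wilcoxon statistics

$$A=\sum_ic_{M(i)}\epsilon_i,\qquad A'=\sum_ic_{r'(i)}\epsilon_i .$$

Under $\mathbb P$, Lemma 1 makes them independent given $N$, and $\mathbb E[A\mid N]=0$. Under $\mathbb Q$, given $(M,\mathbf r')$, they have mean zero and variance one, and their correlation is the Spearman correlation of $M$ and $\mathbf r'$. Hence $\mathbb E_{\mathbb P}AA'=0$ while $\mathbb E_{\mathbb Q}AA'\ge\rho$, so $\Delta_n>0$.

Since $\max|c_t|\to0$, the bivariate central limit theorem applies under $\mathbb Q$, uniformly in $(M,\mathbf r')$. It gives $\mathbb E_{\mathbb Q}[A\mathbf 1_{A'>0}]\ge\rho/\sqrt{2\pi}-o(1)$, whereas this expectation is zero under $\mathbb P$. The law of $A$ is the same under both measures. With $D=\mathbb Q(A'>0\mid A)-\mathbb P(A'>0\mid A)$, we get

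$$\rho/\sqrt{2\pi}-o(1)\le\mathbb E[AD]\le\sqrt{\mathbb ED^2}\le\sqrt{\mathbb E|D|}\le\sqrt{\Delta_n}.$$

Finally, $\mathbb Q(|A-A'|>y)\le2(1-\rho)/y^2$. Given $N$, the statistic $A$ is asymptotically standard normal, so $\mathbb P(|A-A'|\le y)\le y+o(1)$. Take $y=2(1-\rho)^{1/3}$. □

These results concern the whole list. With equal shares, Algorithm 1 makes each single position $r'(i)$ exactly independent of $Z_i$, by symmetry of the group labels. Checking individuals one at a time would therefore miss the obstruction. We do not claim that Condor's own statistic detects it.

## 5 A KNOWN ADDITIVE PENALTY

An erasing ranker discards all comparisons across groups, whereas a small penalty preserves most of them. Let the $Z_i\in\{0,1\}$ be fair coins. Let the hidden merits $U_i=g(\mathbf x_i)$ be drawn i.i.d. uniformly from $[0,1]$, independently of $\mathbf Z$. The ranker sorts $S_i=U_i+\delta Z_i$, and the repair knows this model, including $\delta$.

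Let $\mathcal I_n^\delta(\rho)$ be the infimum of $I(\mathbf Z;\mathbf r'\mid\mathbf U)$ over repairs whose utility, averaged over $\mathbf U$, is at least $\rho$.

**THEOREM 3 (KNOWN PENALTY).** *There is an absolute constant $C$ such that, for fixed $0<\delta\le0.1$ and $0.9\le\rho<1$,*

$$\frac{\delta}{600(1-\rho)}\le\liminf_n\mathcal I_n^\delta(\rho)\le\limsup_n\mathcal I_n^\delta(\rho)\le\frac{C\delta}{1-\rho}.$$

Undoing the penalty requires knowing how many people it made each individual fall behind. The list does not reveal this number, which fluctuates on the scale $\sqrt{\delta n}$. The Appendix turns this observation into a proof.

## 6 CONCLUSIONS

When merit is unrestricted and the ranker cannot be queried, a repair cannot guarantee both useful accuracy and conditional independence of the list. We determined the asymptotically optimal compromise for groups that are independent of the features. The lower bounds extend to any minimax problem containing this case, but the matching construction uses the independence. The frontier remains open for feature-dependent groups, and for merit functions simple enough to be learned from the list.

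## A APPENDIX

We use the following consequence of the nonnegativity of relative entropy [1]. If a discrete variable $b$ has conditional law $q$ given $\mathcal G$, and $\tilde q$ is a probability vector computed from $\mathcal G$ and $V$, then

$$I(b;V\mid\mathcal G)\ge\mathbb E\log(\tilde q_b/q_b). \tag{3}$$

### A.1 Proof of Theorem 1

For the individual in merit position $t$, write $u_t=t/n$. Let $x_t$ be their within-group percentile, $V_t$ their repaired position divided by $n$, and $d_t=u_t-x_t$. Let $\mu_n$ be the law of $(u_t,V_t)$ for uniform $t$. Then

$$1-\text{utility}=\frac{6n^2}{n^2-1}\int(u-v)^2d\mu_n .$$

Constants may depend on the shares. Lemmas 2–5 follow the proof.

*Lower bounds.* Work in the uniform experiment and put $\bar I=I(\mathbf Z;\mathbf r'\mid M)$. This is an average over $m$, so it is at most the worst case.

*(I)* Along a subsequence attaining $\liminf\bar I$, we may assume that $\mu_n$ converges weakly to a copula $\mu$ with $\rho(\mu)\ge\rho$. Lemma 3 gives $\liminf\bar I\ge(k-1)\int H_\psi d\mu$ for every smooth $\psi$ vanishing near $u=0$.

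A general $\psi$ can be multiplied by a cutoff that rises from 0 to 1 on $[\eta,2\eta]$ with slope $O(1/\eta)$. Since $w\le2\eta$ there, this changes $H_\psi$ by a bounded amount on a set of $\mu$-measure $2\eta$. Letting $\eta\to0$ gives $\liminf\bar I\ge(k-1)J(\mu)\ge(k-1)\Phi(\rho)$.

*(II)* Put $s^2=(1-\rho_n)/6$, so that $\int(u-v)^2d\mu_n\le s^2$. Fix $K\ge1$ and a smooth $\alpha\ge0$ that vanishes near 0 and satisfies $w\alpha^2\le1$. Let $\kappa=\int_0^1w\alpha$ and

$$\psi(u,v)=\frac{\kappa K}{s}\,\alpha(u)\sin\frac{u-v}{Ks}.$$

From $w\alpha\le\frac12$, $\cos y\ge1-y^2/2$ and $|\sin y|\le|y|$, we get

$$s^2\int H_\psi\,d\mu_n\ge\kappa^2-\frac{\kappa}{4K^2}-\frac{\kappa^2}2-o(1).$$

Lemma 3 applies with $L=O(1/s)$. Its error is $o(s^{-2})$ because $ns^2\to\infty$. Now let $K\to\infty$ and let $\kappa$ approach $\int_0^1\sqrt w=\pi/8$. This gives $\liminf s^2\bar I\ge(k-1)\pi^2/128$, which is the lower bound in (II).

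*(III)* By Lemma 1, given $N$, the merit position and the repaired position of the $j$-th member of group $a$ are independent. Summing the variances from Lemma 2 gives $\sum_t\mathbb E(u_t-V_t)^2\ge(k-1)/6-o(1)$. Hence $n(1-\text{utility})\ge k-1-o(1)$.

*Upper bounds.* *(I)* Let $f_0,\dots,f_\ell$ be smooth positive functions on $[0,1]$ with sum one. Their *tier channel* draws $Y$ uniformly from $[l,l+1)$ with probability $f_l(x)$. Put

$$\mathcal C(f)=\frac12\sum_l\int_0^1w\,\frac{(f_l')^2}{f_l}.$$

Taylor's formula gives

$$\mathrm{KL}(P_x\|P_u)=\frac{(u-x)^2}{2}\sum_l\frac{f_l'(x)^2}{f_l(x)}+O(|u-x|^3).$$

By Lemmas 2 and 4, Algorithm 1 has information at most $(k-1)\mathcal C(f)+o(1)$ and utility $1-6\int_0^1e+o(1)$, where $e$ is defined in Lemma 4. Lemma 5 then yields $\limsup\mathcal I_n(\rho)\le(k-1)J(\mu)$ whenever $\rho(\mu)>\rho$. Continuity of $\Phi$ completes (I).

*(II)* Fix $\eta\in(0,1)$. Let $G(x)=\int_0^x(w+\eta)^{-1/4}$ and $P_x=\mathcal N(G(x),\sigma^2)$, where

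$$\sigma^2=\frac{(1-\eta)(1-\rho_n)}{6\kappa_\eta},\qquad\kappa_\eta=\int_0^1\sqrt{w+\eta}.$$

By Lemmas 2 and 4, the information is at most

$$\frac{k-1}{2\sigma^2}\Big(\int_0^1w\,(G')^2+o(1)\Big)\le\frac{k-1}{2\sigma^2}\Big(\frac\pi8+o(1)\Big).$$

Let $\Gamma$ be the inverse of $G$, extended by constants to a Lipschitz function on $\mathbb R$. In Lemma 4 we have $B=1$ and $F(y)=\mathbb E\,\Gamma(y-\sigma\zeta)$, with $\zeta$ standard normal. Hence $e(x)/\sigma^2$ is bounded and tends to $G'(x)^{-2}=\sqrt{w(x)+\eta}$, locally uniformly on $(0,1)$.

Since $n\sigma^2\to\infty$, the utility is $1-6\sigma^2(\kappa_\eta+o(1))$, which is eventually at least $\rho_n$. Letting $\eta\to0$ gives the constant $3(\pi/8)^2$. □

### A.2 Supporting Lemmas

Call $N$ *regular* if $n_a\ge np_a/2$ for all $a$. This fails with exponentially small probability. Let $N_a(t)$ count the letters $a$ in $b_1,\dots,b_t$, and put $D_t=\max_a|N_a(t)/n_a-u_t|$, so that $|d_t|\le D_t$.

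**LEMMA 2 (MOMENTS).** *Condition on a regular $N$. Let $T$ be the position of the $j$-th letter $a$ in $\mathbf b$. Put $x=j/n_a$, $d=T/n-x$ and $\gamma_a=1/n_a-1/n$. Uniformly in $a,j,t$,*

$$\mathbb Ed=-\gamma_ax+O(n^{-2}),\qquad\mathbb Ed^2=\gamma_aw(x)+O(n^{-2}),\qquad\mathbb ED_t^3=O(n^{-3/2}).$$

*Unconditionally, $\sum_t\mathbb E[d_t^2\phi(x_t)]\to(k-1)\int_0^1w\phi$ for every continuous $\phi$.*

PROOF. The positions of the letter $a$ form a uniform $n_a$-subset of $[n]$. Its $j$-th element has the negative hypergeometric moments

$$\mathbb ET=\frac{j(n+1)}{n_a+1},\qquad\operatorname{Var}T=\frac{j(n_a+1-j)(n+1)(n-n_a)}{(n_a+1)^2(n_a+2)}.$$

These give the first two estimates. Hoeffding's inequality for sampling without replacement [10] gives $\mathbb P(D_t>y)\le2\sum_ae^{-2n_ay^2}$, and hence the third. The limit follows by Riemann summation, since $\sum_an_a\gamma_a=k-1$. □

**LEMMA 3 (INFORMATION INEQUALITY).** *Let $\eta\in(0,1)$ and $L\ge1$. Suppose that $\psi$ vanishes for $u\le\eta$ and that $|\partial_u^j\psi|\le L^{j+1}$ for $j=0,1,2$. In the uniform experiment, every repair satisfies*

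$$\bar I\ge(k-1)\int H_\psi\,d\mu_n-\frac{CL^3}{\sqrt n},$$

*where $C$ depends only on $\eta$ and the shares.*

PROOF. *(i) Chain rule.* The word $\mathbf b$ is independent of $M$ and is equivalent to $\mathbf Z$ given $M$. Also, $\mathbf V$ is a function of $(M,\mathbf r')$. With $\mathcal G_t=\sigma(N,b_{t+1},\dots,b_n)$, it follows that

$$\bar I=I(\mathbf b;M,\mathbf r')\ge I(\mathbf b;\mathbf V)\ge I(\mathbf b;\mathbf V\mid N)\ge\sum_tI(b_t;V_t\mid\mathcal G_t).$$

Given $\mathcal G_t$, the letter $b_t$ has law $q_a=N_a(t)/t$.

*(ii) Guessing one letter.* Let $E_t\in\mathcal G_t$ be the event that $N$ is regular, $u_t\ge\eta$ and $D_t\le\eta/(4L)$. On $E_t$, put

$$x(a)=\frac{N_a(t)}{n_a},\qquad\xi(a)=\frac{u_t\,(u_t-x(a))}{x(a)} .$$

Then $x(a)\ge u_t/2$ and $|\xi(a)|\le2D_t\le1/(2L)$. Moreover,

$$\sum_aq_a\xi(a)=\frac1n\sum_an_a\big(u_t-x(a)\big)=0 .$$

Thus $\tilde q_a=q_a(1+\xi(a)\psi(u_t,V_t))$ is a probability vector. Off $E_t$, take $\tilde q=q$.

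On $E_t$ we have $\xi(b_t)=d_t+d_t^2/u_t+O(D_t^3)$. Since $\log(1+y)\ge y-y^2/2-|y|^3$ for $|y|\le\frac12$,

$$\log\frac{\tilde q_{b_t}}{q_{b_t}}\ge\Xi_t-CL^3D_t^3,\qquad \Xi_t=\Big(d_t+\frac{d_t^2}{u_t}\Big)\psi(u_t,V_t)-\frac{d_t^2}2\psi(u_t,V_t)^2 .$$

This also holds off $E_t$ when $N$ is regular. Indeed, either $u_t<\eta$ and $\Xi_t=0$, or $LD_t>\eta/4$ and $|\Xi_t|\le CL^3D_t^3$. By (3) and Lemma 2,

$$\bar I\ge\sum_t\mathbb E[\mathbf 1_{\rm regular}\,\Xi_t]-CL^3/\sqrt n .$$

*(iii) Averaging over the interleaving.* Expanding in the first argument around $x_t$ gives

$$\Xi_t=d_t\psi+d_t^2\Big(\partial_u\psi+\frac{\psi}{x_t}-\frac{\psi^2}2\Big)+O(L^3D_t^3),$$

where $\psi$ and $\partial_u\psi$ are now evaluated at $(x_t,V_t)$.

Reindex the sum by the group $a$ and the within-group rank $j$. Given $N$, the percentile $x=j/n_a$ is fixed, and by Lemma 1 this individual's $V$ is independent of $d$. By Lemma 2, the conditional expectation of the main terms is

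$$\gamma_a\,\mathbb E\Big[-x\psi+w\,\partial_u\psi+(1-x)\psi-\tfrac12w\psi^2\Big]+O(L^2n^{-2}).$$

The bracket equals $H_\psi(x,V)$.

Return to the index $t$. We have $|H_\psi|\le CL^2$ and $|\partial_uH_\psi|\le CL^3$. On regular $N$, both $x_t-u_t$ and $n\gamma_a-(1/p_a-1)$ are $O(n^{-1/2})$ in $L_1$. Therefore

$$\bar I\ge\frac1n\sum_t\mathbb E\Big[\Big(\frac1{p_{b_t}}-1\Big)H_\psi(u_t,V_t)\Big]-\frac{CL^3}{\sqrt n}.$$

*(iv) Removing the shares.* The factor $1/p_{b_t}-1$ has mean $k-1$. Unconditionally the letters are independent, so $\sum_tI(b_t;V_t)\le I(\mathbf b;\mathbf V)\le\bar I$. By Pinsker's inequality and Cauchy–Schwarz, replacing the factor by its mean costs at most $CL^2\sqrt{\bar I/n}$.

If $\bar I\ge(k-1)\sup|H_\psi|$, the lemma is immediate. Otherwise this cost is $O(L^3/\sqrt n)$. □

**LEMMA 4 (SORTING).** *Suppose that, for each $y$, the function $x\mapsto P_x(-\infty,y]$ has total variation at most $B$. Put*

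$$F(y)=\int_0^1P_x(-\infty,y]\,dx,\qquad e(x)=\int(F(y)-x)^2P_x(dy).$$

*For every $m$ and every admissible ranker, Algorithm 1 satisfies*

$$I(\mathbf Z;\mathbf r')\le\sum_t\mathbb E\,\mathrm{KL}(P_{x_t}\|P_{u_t}),$$

$$\Big(\int(u-v)^2d\mu_n\Big)^{1/2}=\Big(\frac1n\sum_t\mathbb E\,e(x_t)\Big)^{1/2}+O_B(n^{-1/2}).$$

PROOF. We have $I(\mathbf Z;\mathbf r')\le I(\mathbf Z;\mathbf Y)$. The latter is at most the average divergence of the law of $\mathbf Y$ given $\mathbf Z$ from any fixed law. Choose $\bigotimes_tP_{u_t}$.

Given $\mathbf Z$ and $Y_t=y$, the variable $nV_t-1$ is a sum of independent indicators, so its variance is at most $n/4$. The percentiles form $k$ equally spaced grids, so the mean of $nV_t$ is within $kB+1$ of $nF(y)$. Thus $V_t-F(Y_t)$ is $O_B(n^{-1/2})$ in $L_2$. So is $d_t$, by Lemma 2. The triangle inequality gives the claim. □

**LEMMA 5 (TIER APPROXIMATION).** *If $J(\mu)<\infty$, there is a sequence of tier channels with $\limsup\mathcal C(f)\le J(\mu)$ and $1-6\int_0^1e\to\rho(\mu)$.*

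PROOF. *Construction.* Fix a small $\varepsilon>0$. Put $c=1-2\varepsilon$ and $\lambda(x)=\varepsilon+cx$. Let $\omega$ be a smooth probability density supported in $[-\varepsilon/2,\varepsilon/2]$, and let $B_l(v)=\binom\ell lv^l(1-v)^{\ell-l}$. Define

$$f_l(x)=\int\omega(u-\lambda(x))\,B_l(v)\,d\mu(u,v).$$

These functions are smooth and positive, and they sum to one.

*Information.* With $\theta_l=-f_l'/f_l$, set

$$\psi(u,v)=\frac{c}{w(u)}\sum_lB_l(v)\int_0^1w(x)\theta_l(x)\,\omega(u-\lambda(x))\,dx .$$

This function vanishes near $u=0$ and $u=1$, so it is smooth. Differentiation gives $\int\partial_u(w\psi)\,d\mu=2\mathcal C(f)$.

Where $\omega(u-\lambda(x))>0$, we have $u\ge cx$ and $1-u\ge c(1-x)$, so $c^2w(x)\le w(u)$. Also $\int\omega(u-\lambda(x))\,dx\le1/c$. Cauchy–Schwarz therefore gives

$$w(u)\psi(u,v)^2\le\frac1c\sum_lB_l(v)\int_0^1w(x)\theta_l(x)^2\,\omega(u-\lambda(x))\,dx .$$

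Hence $\int w\psi^2d\mu\le2\mathcal C(f)/c$, and $J(\mu)\ge\int H_{c\psi}\,d\mu\ge c\,\mathcal C(f)$.

*Utility.* Draw $x$ uniformly, then $(U,V)$ from $\omega(u-\lambda(x))\,d\mu$, and then the tier from $\mathrm{Bin}(\ell,V)$. This realizes the channel. We have $|U-x|\le2\varepsilon$, and the law of $(U,V)$ has density at most $1/c$ with respect to $\mu$.

Thus $(x,Y/(\ell+1))$ converges in law to $\mu$ as $\varepsilon\to0$ and $\ell\to\infty$. The distribution function of the second coordinate converges uniformly to the identity. It follows that $\int_0^1e=\mathbb E(F(Y)-x)^2\to\int(u-v)^2d\mu$. □

### A.3 Proof of Theorem 3

Write $V_i=r'(i)/n$. The symbol $C$ denotes absolute constants, while $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$ and $\rho$.

*Upper bound.* Let $F$ be the distribution function of $S_i$. It equals $y-\delta/2$ for $y\in[\delta,1]$, and its inverse is 2-Lipschitz. Put

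$$x_i=F^{-1}(r(i)/n)-\delta Z_i .$$

Given $(U_i,Z_i)$, we have $r(i)-1\sim\mathrm{Bin}(n-1,F(S_i))$ and $m(i)-1\sim\mathrm{Bin}(n-1,U_i)$. So both $x_i-U_i$ and $x_i-m(i)/n$ have conditional second moment at most $C/n$.

If $U_i\in[2\delta,1-2\delta]$, then outside an exponentially unlikely event,

$$x_i-\frac{m(i)}n=\frac1n\sum_{l\ne i}\big(\mathbf 1_{S_l\le S_i}-\mathbf 1_{U_l\le U_i}\big)+\frac\delta2-\delta Z_i .$$

The summands are conditionally independent, with mean $\delta Z_i-\delta/2$ and variance at most $\delta/2$. The other values of $U_i$ have probability $4\delta$. Hence $\sum_i\mathbb E(x_i-m(i)/n)^2\le C\delta+o(1)$.

Sort $Y_i=x_i+\sigma\zeta_i$, with independent standard normals $\zeta_i$ and $\sigma^2=(1-\rho)/25$. Comparison with $\bigotimes_i\mathcal N(m(i)/n,\sigma^2)$, as in Lemma 4, bounds the information by $(C\delta+o(1))/(2\sigma^2)$. Sorting minimizes $\|\mathbf V-\mathbf Y\|_2$ over rankings, so $\|\mathbf V-m/n\|_2\le2\|\mathbf Y-m/n\|_2$. The utility is therefore at least $1-24\sigma^2-o(1)$, which eventually exceeds $\rho$.

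*Lower bound.* Write $I=I(\mathbf Z;\mathbf r'\mid\mathbf U)$. We may pass to a subsequence attaining its lower limit and assume that $I$ is bounded.

*(i) Preparation.* Let $\alpha(u)=\sin(\pi(u-0.1)/0.8)$ on $[0.1,0.9]$ and zero elsewhere, and put $\psi=\alpha(u)(u-v)$. Let $\chi$ have period $\delta$, with $\chi(u)=\sin^2(2\pi u/\delta)$ on $[0,\delta/2]$ and $\chi=0$ on $[\delta/2,\delta]$. Its four shifts by $\tau\in\{0,\delta/4,\delta/2,3\delta/4\}$ sum to one. Fix $\tau$, and put $\varphi=\chi(u-\tau)\psi$ and $\varphi_i=\varphi(U_i,V_i)$.

Call $i$ *active* if $U_i\in[\delta,1-\delta]$ and $U_i\in[\tau+l\delta,\tau+(l+\frac12)\delta)$ for some integer $l$. Its *window* is

$$W_i=\big[\tau+(l+\tfrac12)\delta,\ \tau+(l+1)\delta\big).$$

The window lies between $U_i$ and $U_i+\delta$, and it never contains the score of an active individual.

Let $\nu$ be the number of scores in $[\delta,1]$. Put $\theta=\delta/(2(1-\delta))$, $\epsilon_i=1-2Z_i$ and

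$$\beta_i=\frac{\#\{j:S_j\in W_i\}-\theta\nu}{n}.$$

For inactive $i$ we have $\varphi_i=0$, and we set $\beta_i=0$.

Active scores always lie in $[\delta,1]$, so every $\beta_i$ is determined by $\mathbf U$ and the groups of the inactive individuals. Given these, the active groups are independent fair coins, so their individual informations sum to at most $I$. Apply (3) to each with $\tilde q(\epsilon)\propto\exp(\lambda\epsilon\beta_i\varphi_i)$, for a fixed $\lambda>0$. Since $\log\cosh y\le y^2/2$,

$$I\ge\sum_i\mathbb E\Big[\lambda\epsilon_i\beta_i\varphi_i-\frac{\lambda^2}2\beta_i^2\varphi_i^2\Big]. \tag{4}$$

*(ii) Linear term.* Let $\mathcal W$ be generated by $\mathbf Z,\mathbf r,\mathbf r'$ and the numbers of scores below $\delta$ and above 1. Given $\mathcal W$, the $\nu$ remaining scores are uniform order statistics on $[\delta,1]$. If $S_i$ is the $j$-th of them, then $y=(S_i-\delta)/(1-\delta)$ has density $f(y)\propto y^{j-1}(1-y)^{\nu-j}$.

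For active $i$, the window is above $S_i$ when $Z_i=0$ and below it when $Z_i=1$. Hence

$$\frac n\theta\,\mathbb E[\epsilon_i\beta_i\mid\mathcal W,y]=
\begin{cases}\dfrac{\nu-j}{1-y}-\nu=-\dfrac{(yf)'}{f},&Z_i=0,\\[3mm] \nu-\dfrac{j-1}y=-\dfrac{((1-y)f)'}{f},&Z_i=1.\end{cases}$$

Multiply by $\varphi_i$ and integrate by parts in $y$. The position $V_i$ is fixed by $\mathcal W$, and $\varphi_i$ is Lipschitz in $y$ and vanishes at both endpoints. We obtain

$$\mathbb E[\epsilon_i\beta_i\varphi_i]=\frac\theta n\,\mathbb E\Big[\Big(\tfrac12-\delta+\epsilon_i\big(U_i-\tfrac12\big)\Big)\partial_u\varphi(U_i,V_i)\Big].$$

Since $\sum_iI(Z_i;V_i\mid\mathbf U)\le I$, Pinsker's inequality shows that the terms containing $\epsilon_i$ on the right sum to $O(\sqrt{I/n})=o(1)$.

*(iii) Quadratic term.* Split $\varphi$ into finitely many Lipschitz pieces, one for each window. For a fixed window, $n\beta$ is a centered $\mathrm{Bin}(\nu,\theta)$ variable given $\mathcal W$. Thus $\mathbb E[\beta^2\mid\mathcal W]\le\theta/n$ and $\mathbb E\beta^4=O(n^{-2})$.

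In each piece, replace $U_i$ by $\mathbb E[U_i\mid\mathcal W]$, take the expectation of $\beta^2$ given $\mathcal W$, and substitute $U_i$ back. The estimator $x_i$ above shows that the two arguments differ by $O(n^{-1/2})$ in $L_2$. By Cauchy–Schwarz, each substitution costs $O(n^{-3/2})$. Hence

$$\sum_i\mathbb E[\beta_i^2\varphi_i^2]\le\frac\theta n\sum_i\mathbb E\varphi_i^2+o(1).$$

*(iv) Conclusion.* Let $\bar{\mathbb E}$ denote expectation with $i$ uniform. Sum (4) over the four shifts. Their cutoffs sum to one and their squares sum to at most one, so

$$4I\ge\theta\Big[\lambda\big(\tfrac12-\delta\big)\bar{\mathbb E}\,\partial_u\psi(U_i,V_i)-\frac{\lambda^2}2\bar{\mathbb E}\,\psi(U_i,V_i)^2\Big]-o(1).$$

Put $s^2=(1-\rho)/6\le1/60$. Since $U_i-m(i)/n\to0$ in $L_2$, we have $\bar{\mathbb E}\psi^2\le\bar{\mathbb E}(U_i-V_i)^2\le s^2+o(1)$. Also,

$$\bar{\mathbb E}\,\partial_u\psi\ge\int_0^1\alpha-s\|\alpha'\|_2-o(1)\ge\frac{1.6}\pi-\frac{\pi}{\sqrt{96}}-o(1),$$

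which exceeds $1/6$ for large $n$. Thus $4I\ge\theta(\lambda/15-\lambda^2s^2/2)-o(1)$. Taking $\lambda=1/(15s^2)$ and using $\theta\ge\delta/2$ gives $\liminf I\ge\delta/(600(1-\rho))$. □
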